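# Herding with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in the unit ball of $\mathbb{R}^d$, the Sampling Problem asks for an infinite sequence of these points in which, for every $t$, the average of the first $t$ terms is within distance $\alpha/t$ of the mean. Harvey and Samadi achieved $\alpha=O(\sqrt d\log^{2.5}n)$ in polynomial time and asked for the best possible $\alpha$. A recent non-constructive theorem shows that its order is $\sqrt d$, but does not determine the constant.

For every fixed $\epsilon>0$, we give a deterministic algorithm that takes polynomial time per sample and achieves
$$\alpha=\left(\tfrac12+\epsilon\right)\sqrt d+O_\epsilon\big(\sqrt{\min\{d,\log n\}}\big).$$
The regular simplex requires $\alpha>\frac12\sqrt d$. The optimal worst-case value is therefore $(\frac12+o(1))\sqrt d$ whenever $d<n\le 2^{o(d)}$.

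**Keywords:** Herding, discrepancy theory, Steinitz problem, deterministic sampling

## 1. Introduction

The Herding algorithm (Welling (2009)) replaces random samples by a deterministic sequence whose empirical moments approach those of the data. After $t$ steps its error is proportional to $1/t$, compared with $1/\sqrt t$ for independent samples. In high dimensions, the value of this guarantee depends on the factor that multiplies $1/t$.

Harvey and Samadi (2014) asked how small any algorithm can make this factor. Using discrepancy theory, they placed it between $\Omega(\sqrt d)$ and $O(\sqrt d\log^{2.5}n)$. Later work on the Steinitz problem removed the logarithms. The bound $O(\sqrt d)$ is now known by an efficient algorithm when $d\ge\log^7n$ (Dutta et al. (2026)), and by an existence proof for all $n$ (OpenAI (2026)). These results leave an unspecified constant factor between the upper and lower bounds.

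This paper closes that gap for every data set of subexponential size. The optimal factor is asymptotic to $\frac12\sqrt d$, and a deterministic algorithm comes arbitrarily close to it for all $t$ simultaneously. For larger data sets the algorithm still achieves $O(\sqrt d)$.

The upper bounds above repeat one ordering of the data, so they use all points equally often. Our algorithm uses the points at very different frequencies, and this freedom is essential to our analysis.

### 1.1. Outline

Section 2 states the results and reviews earlier work. Section 3 develops the algorithm and proves its guarantee. Section 4 gives the matching lower bound, and Section 5 discusses limitations and open questions. Two short reductions appear in the appendices.

## 2. Formal Definitions and Main Results

We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\log$ denotes the binary logarithm. Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon\in(0,\frac12]$. Running times refer to exact real arithmetic, with floors, exponentials and singular value decompositions available.

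### 2.1. Sampling Problem

Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb{R}^d$ have mean $\mu$, and let $\delta=\max_i\|x_i\|$.

**Definition 1 (Sampling Problem)** *An infinite sequence of indices $i_1,i_2,\ldots\in[n]$ solves the Sampling Problem with error $\alpha/t$ if*
$$\Big\|\frac1t\sum_{s\le t}x_{i_s}-\mu\Big\|\le\frac{\alpha}{t}\qquad\text{for all }t\ge1.$$
*We let $\alpha^*(d,n)$ be the supremum of the best achievable $\alpha$ over all sets of at most $n$ points in the unit ball of $\mathbb{R}^d$.*

The standard example for the Steinitz problem gives a lower bound, even when points may be repeated.

**Theorem 2** *If $n\ge d+1$, then $\alpha^*(d,n)\ge\frac12\sqrt{d+2}$.*

Our main result matches it.

**Theorem 3** *For every fixed $\epsilon$ there is a deterministic algorithm, using $\operatorname{poly}(n,d)$ time per sample, that solves the Sampling Problem with error*
$$\frac{\delta}{t}\Big(\big(\tfrac12+\epsilon\big)\sqrt d+O_\epsilon\big(\sqrt{\min\{d,\log n\}}\big)\Big).$$

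Since $\epsilon$ is arbitrary, the two theorems give the following answer to Question 2 of Harvey and Samadi (2014).

**Corollary 4** *If $d\to\infty$ and $d+1\le n\le2^{o(d)}$, then $\alpha^*(d,n)=(\frac12+o(1))\sqrt d$.*

From now on we scale so that $\delta=1$. Let $V$ be the matrix with columns $v_i=x_i-\mu$. Then $\|v_i\|\le2$ and $\sum_iv_i=0$. If $z\in\mathbb{Z}^n_{\ge0}$ counts the occurrences of each point among the first $t$ samples, their error is $\|Vz\|/t$.

### 2.2. Discrepancy Theory

The Steinitz problem asks for an ordering of a zero-sum family of vectors in which all partial sums are short. Repeating such an ordering solves the Sampling Problem. This gives the following values of $\alpha$.

| Source | $\alpha$ | Algorithmic |
|---|---|---|
| Grinberg and Sevastyanov (1980) | $O(d)$ | yes |
| Banaszczyk (2012) | $O(\sqrt d+\sqrt{\log n})$ | no |
| Harvey and Samadi (2014) | $O(\sqrt d\log^{2.5}n)$ | yes |
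| Bansal and Garg (2017) | $O(\sqrt{d\log n})$ | yes |
| Dutta, Jha and Jiang (2026) | $O(\sqrt d+d^{1/4}\log^{7/4}n)$ | yes |
| OpenAI (2026) | $O(\sqrt d)$ | no |

For a *single* value of $t$, the source of the constant $\frac12$ is familiar from the Shapley–Folkman–Starr theorem (Starr (1969)). One writes $t\mu$ using $d+1$ points and rounds the coefficients at random, and each rounding has variance at most $\frac14$. The difficulty is that the counts must be nondecreasing in $t$, while no value of $t$ may be much worse than this average.

Our first tool achieves this when the frequencies of the points occupy few scales. It is a vector version of the chairman assignment problem (Tijdeman (1980)). A *schedule* is a function $z:[0,\infty)\to\mathbb{Z}^n_{\ge0}$ with $z(0)=0$ that changes at a discrete set of times, each time by adding one standard basis vector.

**Theorem 5 (Tracking)** *Let $p\in\mathbb{R}^n_{\ge0}$ have $m$ positive entries, on which $\lfloor\log p_i\rfloor$ takes $L$ distinct values. Let $u:[0,\infty)\to\mathbb{R}^n$ be continuous and piecewise linear, with $u(0)=0$ and $|u_i'-p_i|\le p_i/(2n)$ for all $i$. Then there is a schedule $z$, using only the support of $p$, such that*
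$$\|V(z(\tau)-u(\tau))\|\le\big(\tfrac12+\epsilon\big)\sqrt m+O_\epsilon(\sqrt L)\qquad\text{for all }\tau\ge0.$$
*If $p$ is integral and $u(\tau)=\tau p$, then $z(1)=p$. If the positive entries of $p$ lie in $[1/P,P]$, the schedule can be generated deterministically in time $\operatorname{poly}(n,d,P,1/\epsilon)$ per unit of $\tau$, reading $u$ at most $O(P)$ units ahead.*

Since $L\le m$, the choice $\epsilon=\frac12$ always gives the bound $O(\sqrt m)$.

## 3. Main Algorithmic Result

**Proof sketch.** Theorem 5 pays about $\frac14$ in squared error for each point that it uses. Carathéodory's theorem represents $\mu$ with $d+1$ points, but their weights may occupy $\Omega(d)$ scales. Appendix B reduces the number of scales to $O(\log n)$ by using about $2d$ points, which loses a factor $\sqrt2$.

To avoid this loss, we split $\mathbb{R}^d$ as $E\oplus E^\perp$. The subspace $E$ is handled by Theorem 5, using slightly more than $\dim E$ points. After projection to $E^\perp$, every $v_i$ belongs to a sparse positive combination that is almost zero. Emitting such a combination with some copies of $x_i$ omitted has the effect of subtracting $v_i$. Once subtraction is available, a feedback rule pays about $\frac14$ for each dimension of $E^\perp$.

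Section 3.1 proves Theorem 5, Section 3.2 gives the feedback rule, and Section 3.3 constructs $E$. Section 3.4 combines them.

### 3.1. Tracking a fractional path

A *job* is one future occurrence of a point. We give each job a probability distribution on time intervals, called *cells*. The job is *decided* if this distribution is concentrated on one cell.

The next lemma decides almost all jobs in a batch. It combines the linear-algebraic rounding of Bárány and Grinberg (1981) with a multiplicative-weights walk in the style of Levy et al. (2017).

**Lemma 6** *Consider $N$ jobs with distributions on $J$ consecutive cells. Let $i(s)$ be the index of the point of job $s$, and let $a_{sj}$ be the mass of job $s$ in the first $j$ cells. For arbitrary $g_1,\dots,g_J\in\mathbb{R}^d$, define*
$$f_j=\Big\|g_j+\sum_sa_{sj}v_{i(s)}\Big\|^2+\sum_sa_{sj}(1-a_{sj}).$$
*Let $B\ge4J$ be an integer. In time $\operatorname{poly}(N,B,d)$, the distributions can be changed so that:*

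1. *no support grows, and the total mass in each cell is unchanged;*
2. *fewer than $B$ jobs are undecided;*
3. *each $f_j$ increases by at most $\ln J+3JN/B$.*

**Proof** Let $f_j^0$ be the initial value of $f_j$. Define
$$\Phi=\sum_je^{f_j-f_j^0},\qquad \omega_j=e^{f_j-f^0_j}/\Phi.$$
Let $\Psi\in[0,N]$ be the sum of the squared masses over all jobs and cells.

While at least $B$ jobs are undecided, select $B$ of them, and select two cells in the support of each. Moving mass $h_s$ from the later cell to the earlier one changes $a_{sj}$ by $h_s\phi_{sj}$, where $\phi_{sj}\in\{0,1\}$.

Let $\mathcal H\subseteq\mathbb{R}^B$ consist of those $h$ such that, for every $j$, we have $\sum_sh_s\phi_{sj}=0$ and the first-order change of $f_j$ vanishes. This subspace has codimension at most $2J$. For $h\in\mathcal H$ the terms involving $\mu$ cancel, so $f_j$ changes by exactly
$$\kappa_j(h)=\Big\|\sum_sh_s\phi_{sj}x_{i(s)}\Big\|^2-\sum_sh_s^2\phi_{sj}.$$

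As a quadratic form on $\mathbb{R}^B$, each $\kappa_j$ has nonpositive trace and satisfies $-\|h\|^2\le\kappa_j(h)\le B\|h\|^2$. Hence $\sum_j\omega_j\kappa_j$ has trace at most $2J$ on $\mathcal H$. Since $\dim\mathcal H\ge B/2$, any orthonormal basis of $\mathcal H$ contains a vector $h$ with
$$\sum_j\omega_j\kappa_j(h)\le4J/B.$$

Choose the sign of $h$ so that the first-order change of $\Psi$ is nonnegative. Move by $\eta h$, where $\eta\le B^{-2}$ is as large as possible subject to all masses staying nonnegative. Then $\Psi$ grows by at least $2\eta^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we see that $\ln\Phi$ grows by at most
$$4J\eta^2/B+\eta^4B^2\le5J\eta^2/B.$$
The values $\eta^2$ sum to at most $N/2$, so $\ln\Phi\le\ln J+3JN/B$ throughout. Every step has $\eta=B^{-2}$ or makes a mass vanish, so there are at most $N(B^4+J)$ steps. ■

**Proof** (of Theorem 5). Let $q$ be the least power of two with $q\ge21/\epsilon$. Set $J=3q$ and $B=12q^2$.

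**Classes and jobs.** Class $\ell$ consists of the $m_\ell$ indices with $\lfloor\log p_i\rfloor=\ell$. The *$\ell$-cells* are the intervals $((j-1)\Delta_\ell,j\Delta_\ell]$ for $j\ge1$, where $\Delta_\ell=2^{-\ell}/q$.

For $i$ in class $\ell$, the function $u_i$ grows by between $1/(2q)$ and $3/q$ on each $\ell$-cell. Let $\bar u_i$ interpolate $u_i$ linearly between the endpoints of these cells. Then $|u_i-\bar u_i|\le\Delta_\ell p_i/n\le2/n$, so $\|V(u-\bar u)\|\le4$.

For each $r\ge1$, create a job $(i,r)$. Its mass in an $\ell$-cell $I$ is the length of $u_i(I)\cap[r-1,r]$, and its support has at most $2q+1$ consecutive cells. Mass is always spread uniformly within a cell. Let $a_{i,r}(\tau)$ be the current distribution function of the job. Initially $\sum_ra_{i,r}=\bar u_i$.

We run one stage for each integer $\ell$, in increasing order, starting with the first nonempty class. We maintain a decomposition
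$$\sum_{i\text{ in classes}\,\le\,\ell}\Big(\sum_ra_{i,r}(\tau)-\bar u_i(\tau)\Big)v_i=y(\tau)+e(\tau),\tag{1}$$
beginning with $y=e=0$. At the start of stage $\ell$, every job of an earlier class lies in a single $\ell$-cell, and $y$ and $e$ are affine on each $\ell$-cell. Introducing class $\ell$ does not change (1). A stage has three steps, of which the first two are skipped if $m_\ell=0$.

**Step 1: deciding most new jobs.** Divide the $\ell$-cells into blocks of $q$ consecutive cells. A *batch* consists of the class-$\ell$ jobs whose first cell lies in a given block. It has at most $3m_\ell$ jobs. They are supported in a window of $J$ cells, formed by that block and the next two. Each cell lies in at most three windows.

Apply Lemma 6 to the batches from left to right, and add the resulting changes to $y$. In each application, choose $g_j$ so that the vector in $f_j$ is the current value of $y$ at the right endpoint of the $j$th cell.

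Fix a cell endpoint $\tau$. Before this step, each index of class $\ell$ has at most one job with $0<a_{i,r}(\tau)<1$. The terms $a(1-a)$ at $\tau$ therefore sum to at most $m_\ell/4$. By the lemma and convexity, the step increases $\sup_\tau\|y(\tau)\|^2$ by at most
$$m_\ell/4+9m_\ell/q+3\ln J.\tag{2}$$

**Step 2: deciding the remaining jobs.** Consider an undecided job $(i,r)$, and let $\tau_0$ be the left end of its window. If $\langle e(\tau_0),v_i\rangle\le0$, move the job to the first cell of its support. Otherwise move it to the last. Here $e$ is the function at the start of the stage. In either case $a_{i,r}$ changes by a function $\psi$ satisfying
$$|\psi(\tau)|\le1,\qquad \psi(\tau)\langle e(\tau_0),v_i\rangle\le0.$$

Let $e_\ell$ be the total change in (1), which we add to $e$. At most $3B$ jobs contribute on any cell, so $\|e_\ell(\tau)\|\le6B$ and $e_\ell$ is $(6B/\Delta_\ell)$-Lipschitz. Summing the corresponding bounds for earlier stages shows that the old $e$ is also $(6B/\Delta_\ell)$-Lipschitz. It thus varies by at most $6BJ$ on a window, and
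$$\|e(\tau)+e_\ell(\tau)\|^2\le\|e(\tau)\|^2+72B^2J+36B^2.$$
There are $L$ nonempty classes, so at all times
$$\|e(\tau)\|=O_\epsilon(\sqrt L).\tag{3}$$

**Step 3: halving the cells.** Every job introduced so far now lies in one $\ell$-cell. In each cell, pair the jobs, leaving at most one unpaired. Send the two members of each pair to opposite halves of the cell, and send the unpaired job to either half. Add the changes to $y$.

The values of $y$ at the ends of the cell do not change. At the midpoint, each choice adds $\pm(v_i-v_{i'})/2$ or $\pm v_i/2$, a vector of norm at most $1$. Make these choices in turn, so that each added vector has nonpositive inner product with the current midpoint value.

To bound the cost, put $b_\ell=3m_\ell/q+3B$ for nonempty classes and $b_\ell=0$ otherwise. Let
$$\beta_\ell=\sum_{j\le\ell}2^{j-\ell}b_j.$$
Step 1 preserves the total mass in each cell, so after Step 2 an $\ell$-cell contains at most $b_\ell$ jobs of class $\ell$. Halving turns a count $\nu$ into at most $(\nu+1)/2$. By induction, each $\ell$-cell contains $\nu\le1+\beta_\ell$ jobs before Step 3.

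If $\nu\ge2$, the squared norm at the midpoint grows by at most $\lceil\nu/2\rceil\le\nu-1\le\beta_\ell$.

Suppose that $\nu=1$, and let $v$ be the vector of the job. Let $y_0,y_1$ be the values of $y$ at the ends of the cell. By (1), $y_1-y_0=v-g$, where $g$ is the increment of $e+\sum_i\bar u_iv_i$ on the cell and the sum is over classes at most $\ell$. The slope bounds above give $\|g\|\le2\beta_\ell$. The new squared norm at the midpoint is at most
$$\frac{\|y_0\|^2+\|y_1\|^2}{2}-\frac{\|v-g\|^2}{4}+\frac{\|v\|^2}{4}\le\frac{\|y_0\|^2+\|y_1\|^2}{2}+\|g\|.$$
In every case, Step 3 increases $\sup_\tau\|y(\tau)\|^2$ by at most $2\beta_\ell$.

**The schedule.** We have $\sum_\ell2\beta_\ell\le12m/q+12BL$. Together with (2), this gives
$$\|y(\tau)\|^2\le m/4+21m/q+O_\epsilon(L)\le\big(\tfrac12+\epsilon\big)^2m+O_\epsilon(L).\tag{4}$$
Within $O(\log(m+B))$ stages after the last nonempty class we have $\beta_\ell<1$, so every cell holds at most one job. Execute each job at the right endpoint of its cell. This changes (1) by at most $2$ in norm, and the error bound follows from (3) and (4).

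No job leaves the union of its initial cells. If $p$ is integral and $u(\tau)=\tau p$, then $1$ is a cell endpoint at every stage. Hence exactly the jobs $(i,r)$ with $r\le p_i$ are executed by time $1$.

Finally, the stages can all be run from left to right, with stage $\ell$ reading its input $O(2^{-\ell})$ units ahead. These distances sum to $O(P)$, and the smallest cells have length $1/\operatorname{poly}(n,P,1/\epsilon)$. This proves the running time. ■

### 3.2. Rounding with feedback

By Appendix A, we may assume that $d<n$ and that
$$\sum_iv_iv_i^{\mathsf T}\succeq(n+1)^{-2}I.\tag{5}$$
Appendix B derives the bound $\alpha=O(\sqrt d)$ from Theorem 5. That proves Theorem 3 when $d\le\log n$ or $d=O_\epsilon(1)$. For the rest of Section 3 we therefore assume that $\log n<d$, and that $d$, and hence $n$, is sufficiently large in terms of $\epsilon$. We also take $1/\epsilon$ to be an integer.

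The next lemma treats a rounding problem in which negative coefficients are allowed. Its linear feedback is that of the self-balancing walk (Alweiss et al. (2021)), a variant of which also appears in OpenAI (2026). We pass from linear forms to norms by Gaussian averaging, as in Hsu et al. (2012).

**Lemma 7** *Let $\Pi$ be the orthogonal projection onto a subspace $W$, and let $G$ be a linear map on $W$. Let $i_1,i_2,\dots$ be a known sequence of period at most $n^2$ that contains every index in $[n]$. At step $s$ we receive $\phi_s\in\mathbb{R}$ and $\xi_s\in W$ with $\|\xi_s\|\le n^{-10}$.*

*In deterministic polynomial time per step, we can choose $c_s\in\phi_s+\mathbb{Z}$ with $|c_s|\le3n^9$ so that, for all $s$,*
$$\Big\|G\sum_{j\le s}(\xi_j+c_j\Pi v_{i_j})\Big\|\le\big(\tfrac12+\epsilon\big)\|G\|_F+O_\epsilon\big(\|G\|\sqrt{\log n}\big).$$

**Proof** The case $G=0$ is trivial, so assume $\|G\|=1$.

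**Rescaling.** Let $S_0:W\to W$ multiply $\Pi\mu$ by $\epsilon$ and fix its orthogonal complement. Put
$$S=S_0/(1+\epsilon),\qquad T=GS^{-1},\qquad w_s=S\Pi v_{i_s}.$$
Since $v_i=x_i-\mu$, we have $\|w_s\|\le1$. Also
$$\|T\|\le2/\epsilon,\qquad\|T\|_F\le(1+\epsilon)(\|G\|_F+1/\epsilon).\tag{6}$$
The matrices $P_s=I-w_sw_s^{\mathsf T}$ satisfy
$$\|P_sg\|^2\le\|g\|^2-\langle w_s,g\rangle^2.\tag{7}$$
Write $A_{r,s}=P_r\cdots P_{s+1}$, with $A_{s,s}=I$.

**Contraction.** Apply $n^2$ consecutive matrices $P_s$ to a unit vector $g\in W$. Let $t_s$ be the inner product of $w_s$ with the current vector just before $P_s$ is applied. That step moves the vector by at most $|t_s|$.

By (5) and $\|Sg\|\ge\epsilon/2$, one of these steps has $|\langle w_s,g\rangle|\ge n^{-2}$. Hence $\sum_s|t_s|\ge n^{-2}$, and so $\sum_st_s^2\ge n^{-6}$. By (7), the product has squared norm at most $1-n^{-6}$. With $H=n^9$, we obtain
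$$\|A_{s+H,s}\|\le e^{-n/2},\qquad\sum_{j\le s}\|A_{s,j}\|\le2H.\tag{8}$$

**The two choices.** Let $y_s=S\sum_{j\le s}(\xi_j+c_j\Pi v_{i_j})$. We take
$$c_s=-\langle w_s,y_{s-1}\rangle+\omega_s,\qquad \omega_s\in\{-f,1-f\},$$
where $f\in[0,1)$ is determined by the requirement $c_s\in\phi_s+\mathbb{Z}$. Then $y_s=y'_s+y''_s$, where $y_0'=y_0''=0$ and
$$y_s'=P_sy'_{s-1}+\omega_sw_s,\qquad y''_s=P_sy''_{s-1}+S\xi_s.$$
By (8), $\|y_s'\|\le2H$ and $\|y_s''\|\le1$ for all choices of the $\omega_s$. In particular $|c_s|\le3n^9$.

**The potential.** Let $\zeta$ be a standard Gaussian vector in $W$, and let $\lambda=\epsilon^2$. For $r\ge s$, put $g_{r,s}=\lambda A_{r,s}^{\mathsf T}T^{\mathsf T}\zeta$ and
$$M_{r,s}=\mathbb{E}_\zeta\exp\Big(\langle g_{r,s},y_s'\rangle-\tfrac18\|g_{r,s}\|^2\Big).$$
This Gaussian integral has a closed form.

Suppose that the two values of $\omega_s$ were chosen with probabilities $1-f$ and $f$. Then $\omega_s$ would have mean zero, and Hoeffding's lemma would give $\mathbb{E}e^{a\omega_s}\le e^{a^2/8}$ for all real $a$. By (7) and $g_{r,s-1}=P_sg_{r,s}$, it follows that
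$$\mathbb{E}_{\omega_s}M_{r,s}\le M_{r,s-1}.$$
Moreover, (6) and (8) give $M_{s+H,s}\le\exp(\|TA_{s+H,s}y_s'\|^2/2)\le2$. Therefore the potential
$$\Phi_s=\sum_{j=0}^{H-1}(1+1/H)^jM_{s+j,s}$$
satisfies $\mathbb{E}_{\omega_s}\Phi_s\le\frac{H}{H+1}\Phi_{s-1}+6$.

The algorithm chooses the value of $\omega_s$ that gives the smaller $\Phi_s$. Since $\Phi_0\le3H$, induction gives $M_{s,s}\le\Phi_s\le6(H+1)$ for every $s$.

**Bounding the norm.** Let $Y=Ty_s'$. Shifting the Gaussian by $\lambda Y$ and applying Jensen's inequality, we get
$$\ln M_{s,s}\ge\frac{\lambda^2}{2}\|Y\|^2-\frac{\lambda^2}{8}\mathbb{E}\|T^{\mathsf T}(\zeta+\lambda Y)\|^2\ge\frac{\lambda^2}{2}\Big((1-\epsilon^2)\|Y\|^2-\tfrac14\|T\|_F^2\Big).$$
Thus $\|Y\|\le\|T\|_F/(2\sqrt{1-\epsilon^2})+O_\epsilon(\sqrt{\log n})$. The lemma follows from (6), from $\|Ty_s''\|\le2/\epsilon$, and from $(1+\epsilon)/\sqrt{1-\epsilon^2}\le1+2\epsilon$. ■

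### 3.3. Splitting the space

We build $E$ by repeatedly finding a positive linear relation in a quotient space. This resembles the decomposition of positive bases due to Reay (1965), but we need control of the weights and of the conditioning. Set
$$k=\lceil\epsilon^4d\rceil\le2\epsilon^4d,\qquad R=2\epsilon^{-4}+1.$$

**Lemma 8** *Let $\Pi$ be an orthogonal projection, let $D\subseteq[n]$ with $|D|\le k$, and let $A\ge2$ and $0<\gamma\le1/n$. In polynomial time we can find $\theta\in[\gamma^{A^{R-1}},\gamma]$ and $r\in\mathbb{R}^n_{\ge0}$ such that:*

1. *$r_i=1$ for $i\in D$, $\|r\|_1\le n$, and $\|\Pi Vr\|\le6n\theta^A$;*
2. *all positive entries of $r$ are at least $\theta^A$, and fewer than $k$ of them are below $\theta$;*
3. *the matrix with columns $\Pi v_i$, for $i\notin D$ with $r_i\ge\theta$, has at least $|\operatorname{supp}r|-3k$ singular values that are at least $\theta$.*

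**Proof** Start with the all-ones vector. By Carathéodory's theorem, we can replace its entries outside $D$ by at most $d+1$ positive entries with the same sum, while keeping $Vr=0$.

For $j=1,\dots,R$, let $\theta_j=\gamma^{A^{R-j}}$, and perform the first of the following actions that applies.

- If at least $k$ positive entries are below $\theta_j$, set them to zero.
- Let $Q=\{i\notin D:r_i\ge\theta_j\}$. Suppose that more than $k$ of the $|Q|$ singular values of $\Pi V$ on $\mathbb{R}^Q$, counting zeros, are below $\theta_j$. Then $\mathbb{R}^Q$ has a $k$-dimensional subspace on which $\sum_ih_i=0$ and $\|\Pi Vh\|\le\theta_j\|h\|$. Within this subspace, take a vertex $h$ of the polytope $\{h:r+h\ge0\}$, and replace $r$ by $r+h$. At least $k$ entries vanish, and $\|h\|\le2n$.
- Stop, and set $\theta=\theta_j$.

Each of the first two actions removes at least $k$ positive entries outside $D$ and changes $\Pi Vr$ by at most $2n\theta_j$. Since $(d+1)/k\le R-1$, the process stops at some $j\le R$. At that point
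$$\|\Pi Vr\|\le2n\sum_{i<j}\theta_i\le4n\theta^A.$$
Finally, delete all entries below $\theta^A$, which changes $\Pi Vr$ by at most $2n\theta^A$. The first two claims are now immediate. The third holds because $|Q|\ge|\operatorname{supp}r|-2k$. ■

**Definition 9** *A controller is a triple $(p,E,\gamma)$, where $p\in[0,1]^n$, $E$ is a subspace of $\mathbb{R}^d$, and $0<\gamma\le1/n$, with the following property. Every $e\in E$ can be written as $e=Vc$ with*
$$|c_i|\le p_i\|e\|/\gamma\qquad\text{for all }i.$$
*The excess of the controller is $|\operatorname{supp}p|-\dim E$.*

Thus small relative changes to the frequencies $p$ can produce any sufficiently small velocity in $E$. In our construction, $c$ is an explicitly computed linear function of $e$.

**Lemma 10** *In polynomial time we can find a controller $(p,E,\gamma)$, a number $\vartheta$ with $n^{-O_\epsilon(1)}\le\vartheta\le\gamma$, and vectors $b^1,\dots,b^n\in\mathbb{R}^n_{\ge0}$ with the following properties. Here $\Pi$ is the projection onto $E^\perp$.*

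1. *The excess is at most $6\epsilon^2d$, the positive entries of $p$ are at least $n^{-O_\epsilon(1)}$, and $\|Vp\|\le\vartheta^{30}$.*
2. *Each $b^s$ has at most $7\epsilon^2d$ positive entries, $\|b^s\|_1\le\vartheta^{-12}$, and $\|\Pi Vb^s\|\le n^{-11}$.*
3. *Call $i$ heavy in $b^s$ if $b_i^s\ge n^{10}$, and light if $0<b^s_i<n^{10}$. Then $s$ is heavy in $b^s$, and fewer than $k$ indices are light in $b^s$. For $s<n$, every index that is light in $b^s$ is heavy in $b^{s+1}$.*

**Proof** Define $A_j$ for $0\le j\le\epsilon^{-2}$ by
$$A_{\epsilon^{-2}}=30,\qquad A_j=5A_{j+1}^R.$$
These numbers depend only on $\epsilon$. We start from the controller $(0,\{0\},1/n)$ and enlarge it repeatedly. After $j$ enlargements, we maintain
$$\dim E\ge j\epsilon^2d,\qquad\text{excess}\le3kj,\qquad\|Vp\|\le\gamma^{A_j^R}.\tag{9}$$
In particular, there are at most $\epsilon^{-2}$ enlargements.

**Searching for sparse relations.** Let $A=A_j$, and let $\Pi$ project onto the current $E^\perp$. For $s=1,\dots,n$, apply Lemma 8 to obtain $(r^s,\theta^{(s)})$, using the sets
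$$D_1=\{1\},\qquad D_{s+1}=\{s+1\}\cup\{i:0<r_i^s<\theta^{(s)}\}.$$
If every $r^s$ has fewer than $\epsilon^2d+3k$ positive entries, stop and output
$$\vartheta=\gamma^{A^{R-1}},\qquad b^s=n^{10}r^s/\theta^{(s)}.$$
Since $A\ge30$ and $\vartheta\le\theta^{(s)}\le1/n$, all the claims follow from Lemma 8 and (9), except for the lower bounds on $\vartheta$ and $p$. We verify those at the end.

**Enlarging the controller.** Otherwise, some output $(r,\theta)$ has $|\operatorname{supp}r|\ge\epsilon^2d+3k$. Let $E_1\subseteq E^\perp$ be spanned by the left singular vectors with singular value at least $\theta$ in Lemma 8(3). Then
$$\dim E_1\ge|\operatorname{supp}r|-3k\ge\epsilon^2d.$$
Write $(I-\Pi)Vr=Vc$ with $|c_i|\le2np_i/\gamma$, and define
$$E'=E\oplus E_1,\qquad p'=\frac12\Big(p+\frac{\gamma}{4n}(r-c)\Big),\qquad\gamma'=\theta^5.$$
We have
$$\frac{p_i}{4}+\frac{\gamma r_i}{8n}\le p_i'\le1.\tag{10}$$
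The support of $p'$ is $\operatorname{supp}p\cup\operatorname{supp}r$, so the excess grows by at most $3k$. Since $\|Vp\|\le\gamma^{A^R}\le\theta^A$,
$$\|Vp'\|\le\frac12\Big(\|Vp\|+\frac{\gamma}{4n}\|\Pi Vr\|\Big)\le\theta^A=(\gamma')^{A_{j+1}^R}.$$
This preserves (9).

It remains to check Definition 9. Let $e\in E'$ be a unit vector. There is a vector $h$, supported where $r_i\ge\theta$, with $\Pi Vh=\Pi e$ and $\|h\|\le1/\theta$. The vector $e-Vh$ lies in $E$ and has norm at most $3n/\theta$, so the old controller writes it as $Vc'$. Then $e=V(h+c')$. By (10) and $\theta\le\gamma\le1/n$,
$$|h_i+c'_i|\le\frac{r_i}{\theta^2}+\frac{3np_i}{\theta\gamma}\le\frac{p_i'}{\theta^5}.$$

Finally, an enlargement raises $\gamma$ to a power $O_\epsilon(1)$. By (10), the smallest positive entry of $p'$ is at least the minimum of $\gamma\theta^A/(8n)$ and one quarter of the smallest positive entry of $p$. After at most $\epsilon^{-2}$ enlargements, both $\vartheta$ and the positive entries of $p$ are therefore at least $n^{-O_\epsilon(1)}$. ■

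### 3.4. Proof of Theorem 3

**Algorithm 1: Sampling with the optimal constant**

1. Compute $(p,E,\gamma)$, $\vartheta$ and $b^1,\dots,b^n$ by Lemma 10. Extend the sequence $b^s$ periodically.
2. Round each $b^s$ to a nonnegative integer vector $N^s$, using Lemma 7 on its heavy entries.
3. Divide time into rounds of length $\Gamma=\vartheta^{-16}$. In round $s$, emit $N^s_i$ copies of each $x_i$, scheduled by Theorem 5.
4. Concurrently, use Theorem 5 to emit the points of $\operatorname{supp}p$ at frequencies close to $p$. Adjust these frequencies in each round to cancel the drift in $E$.
5. Output all emitted points in order of time.

**Proof** (of Theorem 3). We specify steps 2–4 and then add up the errors. Let $m=|\operatorname{supp}p|$.

By Definition 9, the span of $\{v_i:p_i>0\}$ contains $E$. Write this span as $E\oplus E_2$ with $E_2\subseteq E^\perp$. The bound on the excess gives $\dim E_2\le6\epsilon^2d$. Let $\Pi_2$ project onto $E_2$, and define $G=(I+\epsilon^{-1}\Pi_2)^{1/2}$ on $E^\perp$. Then $\|G\|=O_\epsilon(1)$ and
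$$m+\|G\|_F^2=m+d-\dim E+\epsilon^{-1}\dim E_2\le(1+12\epsilon)d.\tag{11}$$

**Rounding the light entries.** Process the light indices of $b^s$ in decreasing order. Round each entry up or down to an integer $N_i^s=b_i^s+\rho_i^s$, choosing the direction that minimizes the norm of the running sum of the vectors $\rho^s_i\Pi v_i$. Unbiased rounding would add at most $1$ to the expected squared norm. Hence
$$\Big\|\sum_{i\ge j}\rho_i^s\Pi v_i\Big\|\le\sqrt k\qquad\text{for all }j,\tag{12}$$
where $\rho_i^s=0$ if $i$ is not light.

Each $\rho_i^s$ will be subtracted in a later round in which $i$ is heavy. If $n$ does not divide $s$, we use round $s+1$. If $n$ divides $s$, we use round $s+i$. Lemma 10(3) permits both choices. At the end of any round, the terms not yet subtracted form at most two sums of the form (12).

**Rounding the heavy entries.** For $i$ heavy in $b^s$, let $N^s_i$ equal $b_i^s$, minus the at most two amounts due to be subtracted, plus a correction that makes the result an integer.

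We choose the corrections by Lemma 7, with $W=E^\perp$ and the map $G$ above. The index sequence lists the heavy indices of successive rounds. It has period at most $n^2$ and contains every index. At the first step of round $s$ we supply
$$\xi=\Pi Vb^s+\Gamma\,\Pi Vp,$$
which has norm at most $n^{-11}+\vartheta^{14}\le n^{-10}$. At all other steps we supply $\xi=0$.

The corrections have size at most $3n^9$, whereas heavy entries are at least $n^{10}$. So $N^s$ is nonnegative and nonzero, its support lies in that of $b^s$, and $\|N^s\|_1\le3\vartheta^{-12}$. By construction,
$$\sum_{j\le s}\Pi(VN^j+\Gamma Vp)=Y_s+Z_s,\tag{13}$$
where $Y_s\in E^\perp$ is the sum in Lemma 7 at the end of round $s$, and $Z_s$ consists of the terms not yet subtracted. Thus
$$\|GY_s\|\le\big(\tfrac12+\epsilon\big)\|G\|_F+O_\epsilon(\sqrt{\log n}),\qquad\|Z_s\|\le2\sqrt k.\tag{14}$$

**Cancelling the drift in $E$.** The vector $(I-\Pi)(VN^s+\Gamma Vp)$ has norm at most $7\vartheta^{-12}$. Use the controller to write it as $Vc^s$. Let $u(0)=0$, and let $u$ have velocity $p-c^s/\Gamma$ during round $s$. Since
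$$|c_i^s|/\Gamma\le7\vartheta^3p_i\le p_i/(2n),$$
Theorem 5 applies to $u$. By Lemma 10(1), we have $L=O_\epsilon(\log n)$. We obtain a schedule $z^0$ whose error $X(\tau)=V(z^0(\tau)-u(\tau))$ lies in $E\oplus E_2$ and satisfies
$$\|X(\tau)\|\le\big(\tfrac12+\epsilon\big)\sqrt m+O_\epsilon(\sqrt{\log n}).\tag{15}$$

**Emitting a round.** Apply Theorem 5, with accuracy parameter $\frac12$, to the path $\sigma\mapsto\sigma N^s$. This gives a schedule $z^s$ with $z^s(1)=N^s$. Since $N^s$ has at most $7\epsilon^2d$ positive entries,
$$\|V(z^s(\sigma)-\sigma N^s)\|=O(\epsilon\sqrt d).\tag{16}$$
At time $\tau=(s-1+\sigma)\Gamma$, with $0\le\sigma\le1$, the counts of all emitted points are
$$z(\tau)=z^0(\tau)+\sum_{j<s}N^j+z^s(\sigma).$$

**The total error.** During round $s$, the vector $V(u(\tau)+\sum_{j<s}N^j+\sigma N^s)$ moves at constant velocity. Its total displacement is
$$VN^s+\Gamma Vp-Vc^s=\Pi(VN^s+\Gamma Vp).$$
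By (13), this vector equals $Y+Z$, where
$$Y=(1-\sigma)Y_{s-1}+\sigma Y_s,\qquad Z=(1-\sigma)Z_{s-1}+\sigma Z_s,$$
and $Y_0=Z_0=0$. By convexity, $Y$ and $Z$ also satisfy (14). Writing $X=X(\tau)$ and using (16), we get
$$\|Vz(\tau)\|\le\|X+Y\|+O(\epsilon\sqrt d).$$

Since $X\in E\oplus E_2$ and $Y\perp E$,
$$\|X+Y\|^2\le\|X\|^2+\|Y\|^2+2\|X\|\,\|\Pi_2Y\|\le(1+\epsilon)\|X\|^2+\|GY\|^2.$$
Combining this with (11), (14) and (15) yields
$$\|Vz(\tau)\|\le\big(\tfrac12+O(\epsilon)\big)\sqrt d+O_\epsilon(\sqrt{\log n})\qquad\text{for all }\tau\ge0.$$
At most two points are emitted at the same time, so breaking ties adds at most $2$. Dividing $\epsilon$ by an absolute constant gives the stated bound.

Every round emits at least one point and takes $n^{O_\epsilon(1)}$ operations. The vectors $N^s$ do not depend on the schedules. They can therefore be computed $n^{O_\epsilon(1)}$ rounds in advance, which supplies the lookahead required by Theorem 5. ■

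## 4. Lower Bound for the Sampling Problem

**Proof** (of Theorem 2). Let $x_1,\dots,x_{d+1}$ be unit vectors with pairwise inner products $-1/d$. Their mean is zero. Put $h=\lfloor(d+1)/2\rfloor$, and consider any $t\equiv h\pmod{d+1}$.

Subtracting the same integer from all the counts of the first $t$ samples does not change the sum of those samples. The sum therefore equals $\sum_iz_ix_i$ for integers $z_i$ with $\sum_iz_i=h$. Since $z_i^2\ge z_i$,
$$\Big\|\sum_iz_ix_i\Big\|^2=\frac{(d+1)\sum_iz_i^2-h^2}{d}\ge\frac{h(d+1-h)}{d}\ge\frac{d+2}{4}.$$
So every sequence has error at least $\sqrt{d+2}/(2t)$ for all such $t$. ■

## 5. Conclusions

### 5.1. Remarks

The lower bound recurs every $d+1$ steps. The constant $\frac12$ is therefore optimal even if one only requires a bound for sufficiently large $t$.

Algorithm 1 is not intended to be practical. Our bounds on the constant in $O_\epsilon(\cdot)$ and on the exponent of the running time are doubly exponential in a power of $1/\epsilon$. Unlike the sequence of Harvey and Samadi, ours need not be periodic, which is why we measure time per sample.

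Theorem 5 also applies to any target $\mu$ in the convex hull of a subset of the unit ball, since its proof uses only $\|x_i\|\le1$ and $\|\mu\|\le1$. A Carathéodory representation of $\mu$ whose weights occupy $L$ dyadic scales gives $\alpha\le(\frac12+\epsilon)\sqrt{d+1}+O_\epsilon(\sqrt L)$.

### 5.2. Open questions

When $n$ is exponential in $d$ or larger, Theorem 3 gives $O(\sqrt d)$ but does not determine the constant. Is $\sup_n\alpha^*(d,n)=(\frac12+o(1))\sqrt d$? By the last remark, it would suffice to treat simplices whose weights occupy $\Omega(d)$ scales.

Our proof uses points with unequal frequencies, so it does not determine the constant in the Steinitz problem. We do not know whether $(\frac12+o(1))\sqrt d$ is attainable there.

## Appendix A. Obtaining (5)

If all $v_i$ vanish, there is nothing to prove. Otherwise, project the points $x_i$ onto the span of the $v_i$. This preserves each $v_i$ and does not increase any norm. The span has dimension less than $n$, and the bound in Theorem 3 is increasing in $d$. So we may assume that $d<n$ and that $\Sigma=\sum_iv_iv_i^{\mathsf T}$ is invertible.

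Let $K$ multiply each eigenvector of $\Sigma$ with eigenvalue $\lambda$ by $\max\{1,1/(n\sqrt\lambda)\}$. Since $v_iv_i^{\mathsf T}\preceq\Sigma$,
$$\|Kv_i-v_i\|\le\|\Sigma^{-1/2}v_i\|/n\le1/n.$$
The points $x_i'=\frac{n}{n+1}(Kv_i+\mu)$ therefore lie in the unit ball. Their centered versions $\frac{n}{n+1}Kv_i$ satisfy (5).

Since $K\succeq I$, the error of any index sequence on the original points is at most $1+1/n$ times its error on the new points. This factor is absorbed by the additive term of Theorem 3.

## Appendix B. The bound $O(\sqrt d)$ for every $n$

We use the following result of Awerbuch and Kleinberg (2008). Given finitely many vectors that span $\mathbb{R}^d$, one can find in polynomial time a basis among them in which every given vector has coefficients in $[-2,2]$.

After the reduction of Appendix A, choose such a basis among the $v_i$ and give each basis vector weight $1$. By Carathéodory's theorem, the sum of the other vectors is a nonnegative combination of at most $d+1$ of them, with total weight $n-d$. Delete each term of weight below $1/(4d+4)$ and rewrite it in the basis. Each basis weight changes by at most $\frac12$.

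The result is a nonzero vector $p\ge0$ with $Vp=0$. It has at most $2d+1$ positive entries, all in $[1/(4d+4),n]$. Theorem 5, applied with $u(\tau)=\tau p$ and $\epsilon=\frac12$, gives an infinite sequence with error $O(\sqrt d/t)$ in polynomial time per sample. ■
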